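# Which Gap-Dependent Guarantees Are Attainable in Satisficing Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits in which the learner only needs an arm whose mean reaches a known threshold $S$. Rouyer, Ortner and Auer (2026) showed that an arm below the threshold need only be played $O(1+\Delta_i^{-2}\ln(K/\Delta_*))$ times, where $\Delta_i$ is its suboptimality gap and $\Delta_*$ is the excess of the best arm over $S$. They also showed that good guarantees in different gap regimes conflict. We determine all guarantees of this kind. For every number of arms $K$, we give an explicit condition that is necessary and sufficient, up to universal constants, for a monotone function of the gaps to be an attainable bound on the expected number of plays. The condition involves a tower of $K-1$ exponentials, and this height cannot be reduced. One consequence replaces $\ln(K/\Delta_*)$ by the optimal $1+\ln(\Delta_i/\Delta_*)$. Another is that, under a weaker requirement on arms just below $S$, the optimal dependence on the excess gap is $\ln\ln\ln(1/\Delta_*)$. Our algorithm also has the optimal Lai–Robbins constant when no arm reaches the threshold.

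## 1. Introduction

In a stochastic multi-armed bandit, a learner repeatedly picks one of $K$ arms and observes a random reward from that arm alone. Competing with the best arm forces it to explore forever, so its regret grows with the horizon (Lai & Robbins, 1985). A satisficing learner is content with any arm of mean at least $S$. If some arm lies above $S$, its total shortfall can stay bounded.

The size of this shortfall depends on two distances. The *excess gap* $\Delta_*$ separates the best arm from $S$. The *insufficiency gap* $\widetilde\Delta_i$ separates $S$ from an arm $i$ below it. Their sum is the suboptimality gap $\Delta_i$. The main theorem of Rouyer et al. (2026) bounds the satisficing pseudo-regret of their algorithm `uncertain-UCB` by

$$O\Big(\sum_{i:\widetilde\Delta_i>0}\Big(\widetilde\Delta_i+\frac{\widetilde\Delta_i}{\Delta_i^2}\ln\frac K{\Delta_*}\Big)\Big).\tag{1}$$

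Their lower bound shows that an algorithm cannot be best both for small excess gaps and for small insufficiency gaps. No single formula can therefore settle the problem, and we ask for the whole set of attainable bounds.

We prove the following results.

- **A characterization.** Let $N(\widetilde\Delta_i,\Delta_*)$ be any monotone target for the expected number of plays of arm $i$. We define an explicit condition, $K$-admissibility. If $N$ is attainable with $K$ arms, then $6300N$ is $K$-admissible (Theorem 3.1). If $N$ is $K$-admissible, then a new algorithm, `veto-UCB`, attains $840N$ (Theorem 4.1).

- **The optimal form of (1).** The factor $\ln(K/\Delta_*)$ can be replaced by $1+\ln(\Delta_i/\Delta_*)$. This is tight, instance by instance, among algorithms that pay $O(1/\Delta_*)$ for each arm close to $S$ (Corollaries 4.3 and 4.4).

- **New rates.** If such an arm may cost $O(1/\widetilde\Delta_i)$, the optimal dependence on $\Delta_*$ is triply logarithmic. We also find the entire trade-off for bounds governed by the ratio $\widetilde\Delta_i/\Delta_*$ (Corollary 4.5).

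- **The role of $K$.** Each additional arm shrinks the set of attainable guarantees by more than any constant factor (Proposition 4.6).

- **The non-realizable case.** Every admissible target is compatible with pseudo-regret $(2+o(1))\sum_i\ln T/\Delta_i$ when no arm exceeds $S$ (Theorem 4.2). The constant proved for `uncertain-UCB`, tuned as for (1), is $80$.

### 1.1. Related Literature

Reverdy et al. (2017) formulated satisficing objectives for bandits. Bubeck et al. (2013) and Garivier et al. (2019) obtained bounded regret from knowledge of the optimal mean. For a general threshold, the regret per insufficient arm is of order $\ln(1/\widetilde\Delta_i)/\widetilde\Delta_i$ in Hüyük & Tekin (2021), and of order $\widetilde\Delta_i+1/\widetilde\Delta_i+\widetilde\Delta_i/\Delta_*^2$ in Michel et al. (2023).

Feng et al. (2025) obtain $K/\Delta_*$ up to logarithmic factors. Their extended version adds an $\Omega(K/\Delta_*)$ lower bound and a variant whose bound uses both gaps. Later work treats nonstationary rewards (Zhang et al., 2026) and knapsack constraints (Feng et al., 2026). The closest work is Rouyer et al. (2026), whose lower bound has the factor $\ln(\Delta/((K-1)\Delta_*))$ and holds on one of two instances.

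Several of our ingredients are known. Lemma 3.4 adapts the multi-scale argument behind the lower bounds of Farrell (1964) and Chen et al. (2017) for testing the sign of a mean. The one-step case of our lower bound builds on the exchange of two arms used by Rouyer et al. Keeping the arms whose confidence bound reaches the target follows Garivier et al. (2019), and falling back on UCB follows Michel et al. (2023). The analysis of that fallback is standard (Garivier & Cappé, 2011; Lattimore & Szepesvári, 2020, Chapter 8). Lattimore (2015) characterized a different family of bandit guarantees, namely worst-case regret against each arm.

## 2. Problem Setting and Notation

There are $K\ge2$ arms. Arm $i$ has an i.i.d. reward sequence with mean $\mu_i$, independent of the other arms, and its $n$-th play reveals the $n$-th term. Rewards are sub-Gaussian: $\mathbb Ee^{s(X-\mu_i)}\le e^{s^2/2}$ for all real $s$. A problem is *Gaussian* if arm $i$ has law $\mathcal N(\mu_i,1)$ for all $i$.

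Let $\hat\mu_{i,n}$ be the average of the first $n$ rewards of arm $i$. The maximal inequality for nonnegative supermartingales gives, for real $m,x>0$,

$$\mathbb P[\exists n\ge m:\hat\mu_{i,n}\le\mu_i-x]\le e^{-mx^2/2},\qquad \mathbb P[\exists n\le m:n(\hat\mu_{i,n}-\mu_i)\le-x]\le e^{-x^2/(2m)}.\tag{2}$$

The same bounds hold for upward deviations.

Fix an optimal arm $i^*$ with mean $\mu_*$. Put $\Delta_*=\mu_*-S$, $\widetilde\Delta_i=S-\mu_i$ and $\Delta_i=\mu_*-\mu_i$. The problem is *realizable* if $\Delta_*>0$. Arm $i$ is *insufficient* if $\widetilde\Delta_i>0$, and *sufficient* otherwise.

Algorithms may randomize and do not know the horizon. Let $n_i(T)$ count the plays of arm $i$ in $T\le\infty$ rounds. The standard and satisficing pseudo-regrets are

$$R_T=\sum_i\Delta_i\,\mathbb E[n_i(T)],\qquad \mathcal R_T^S=\sum_{i:\widetilde\Delta_i>0}\widetilde\Delta_i\,\mathbb E[n_i(T)].$$

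In all proofs we shift the rewards so that $S=0$.

**Definition 2.1.** A *profile* is a function $N:(0,\infty)^2\to[1,\infty)$ that is nonincreasing in each argument. An algorithm *attains* $N$ if, on every realizable problem, every insufficient arm satisfies
$$\mathbb E[n_i(\infty)]\le N(\widetilde\Delta_i,\Delta_*).$$

Attaining $N$ gives $\mathcal R_T^S\le\sum_{i:\widetilde\Delta_i>0}\widetilde\Delta_iN(\widetilde\Delta_i,\Delta_*)$ for all $T$, and this is how (1) is proved. For $K=2$ the two statements are equivalent.

Let $\mathcal B=\{2^j:j\in\mathbb Z\}$. For $\varepsilon,\theta>0$ define

$$D(\varepsilon,\theta)=\inf_{a>0}(a+\theta)^2N(a,\varepsilon),\qquad \kappa(\varepsilon,\theta)=\min\Big\{h>0:\sum_{b\in\mathcal B,\,b\ge\theta}e^{-hb^2N(b,\varepsilon)}\le e^{-4}\Big\}.$$

The minimum exists because the sum decreases continuously from $\infty$ to $0$ as $h$ grows.

To interpret these quantities, view $N(\cdot,\varepsilon)$ as a schedule that drops an arm appearing $a$ below $S$ after $N(a,\varepsilon)$ plays. For an arm that is really $\theta$ above $S$, $D$ is roughly the exponent of the likeliest mistake. The number $\kappa$ is the factor by which the schedule must be stretched for that arm to survive all scales.

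**Definition 2.2.** A profile is *$K$-admissible* if every chain $0<\varepsilon_0\le\dots\le\varepsilon_r$ with $0\le r\le K-1$ satisfies

$$\kappa(\varepsilon_r,\varepsilon_0)\le h_r,\qquad\text{where }h_0=1,\quad h_l=\exp\big(h_{l-1}D(\varepsilon_{l-1},\varepsilon_l)\big).\tag{3}$$

We record some elementary properties. The function $\kappa$ is nondecreasing in $\varepsilon$ and nonincreasing in $\theta$, and $D$ has the opposite monotonicity. Replacing $N$ by $CN$ multiplies $D$ by $C$ and divides $\kappa$ by $C$. Finally,

$$\kappa(\varepsilon,\theta)\,b^2N(b,\varepsilon)\ge4\quad(b\in\mathcal B,\ b\ge\theta),\qquad\qquad\kappa(\varepsilon,\theta)D(\varepsilon,\theta)\ge1.\tag{4}$$

The first inequality keeps one term of the sum. For the second, given $a$, take the least $b\in\mathcal B$ with $b\ge\max(a,\theta)$. Then $(a+\theta)^2N(a,\varepsilon)\ge b^2N(b,\varepsilon)/4$.

## 3. Lower Bounds

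The results of this section use the guarantee only on Gaussian problems. They need no symmetry assumption on the algorithm.

**Theorem 3.1.** *If a $K$-armed algorithm attains $N$, then $6300N$ is $K$-admissible.*

One step of the argument already gives a bound on individual instances.

**Theorem 3.2.** *Suppose an algorithm attains $N$. On every realizable Gaussian problem with exactly one sufficient arm, each insufficient arm satisfies*
$$\mathbb E[n_i(\infty)]\ge\frac1{24\widetilde\Delta_i^2}\ln\frac{\kappa(\widetilde\Delta_i,\Delta_*)}{8384}.$$

Both theorems rest on two lemmas, proved in Appendix A.

**Lemma 3.3.** *Let two Gaussian problems $\nu,\nu'$ differ only in the mean of arm $i$, by at most $\delta$, and let $m\ge0$. Let $F$ be either $\{n_i(\infty)>m\}$, or an event determined by the sequence of plays and contained in $\{n_i(\infty)\le m\}$. Then $\mathbb P_{\nu'}[F]\ge\mathbb P_\nu[F]^2e^{-m\delta^2}$.*

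**Lemma 3.4.** *Suppose an algorithm attains $N$. Consider a Gaussian problem in which arm $i$ has mean $S+\theta$ and another arm has mean $S+\varepsilon$, where $\theta,\varepsilon>0$. If $\mathbb P[n_i(\infty)=\infty]\ge p>0$, then $\kappa(\varepsilon,\theta)\le131/p^3$.*

*Proof of Theorem 3.1.* Give two arms mean $\varepsilon$ and all others mean $-1$. Insufficient arms are almost surely played finitely often. So one of the first two arms is played infinitely often with probability at least $1/2$. Lemma 3.4 gives $\kappa(\varepsilon,\varepsilon)\le1048$, which settles $r=0$.

Now take a chain with $1\le r\le K-1$ and write $D_l=D(\varepsilon_{l-1},\varepsilon_l)$. By monotonicity and (4),
$$D_l\ge D(\varepsilon_l,\varepsilon_l)\ge1/1048.$$
Choose $a_l>0$ with $(a_l+\varepsilon_l)^2N(a_l,\varepsilon_{l-1})\le2D_l$.

We lift arms above the threshold one at a time. Label the arms $0,\dots,K-1$, and for $0\le l\le r$ let $\nu_l$ have means
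$$(\varepsilon_0,\dots,\varepsilon_l,\ -a_{l+1},\dots,-a_r,\ -1,\dots,-1).$$
Set $g_0=1$, let $F_0$ be the sure event, and define
$$m_l=2g_{l-1}N(a_l,\varepsilon_{l-1}),\qquad g_l=4g_{l-1}^2e^{4g_{l-1}D_l},\qquad F_l=F_{l-1}\cap\{n_l(\infty)\le m_l\}.$$

We claim that $\mathbb P_{\nu_l}[F_l]\ge1/g_l$. Assume this for $l-1$. The excess gap of $\nu_{l-1}$ is $\varepsilon_{l-1}$, so Markov's inequality gives $\mathbb P_{\nu_{l-1}}[n_l(\infty)>m_l]\le1/(2g_{l-1})$. Hence $\mathbb P_{\nu_{l-1}}[F_l]\ge1/(2g_{l-1})$. Lemma 3.3, applied to arm $l$ with $\delta=a_l+\varepsilon_l$, proves the claim.

Under $\nu_r$, arm $0$ is almost surely played infinitely often on $F_r$. Lemma 3.4 therefore gives $\kappa(\varepsilon_r,\varepsilon_0)\le131g_r^3$.

Since $4g^2\le e^{2g}$ and $2\le2096D_l$, we have $g_l^3\le\exp(6300g_{l-1}D_l)$. Let $h_l$ be the sequence (3) for the profile $6300N$. As $g_l\ge1$, induction gives $g_l^3\le h_l$. Thus $\kappa(\varepsilon_r,\varepsilon_0)/6300\le h_r$. ∎

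*Proof of Theorem 3.2.* Let $a=\widetilde\Delta_i$ and $m=\mathbb E[n_i(\infty)]$. The event $\{n_i(\infty)\le2m\}$ has probability at least $1/2$. Move the mean of arm $i$ from $-a$ to $a$. By Lemma 3.3, the event now has probability at least $p=\frac14e^{-8a^2m}$. On it, the originally sufficient arm is almost surely played infinitely often. Lemma 3.4 gives $\kappa(a,\Delta_*)\le8384\,e^{24a^2m}$. ∎

## 4. An Algorithm for Every Admissible Profile

Fix a $K$-admissible profile $N$ and let $\mathcal W=\{1,2,4,\dots\}$. A *test* is a pair $(\varepsilon,w)\in\mathcal B\times\mathcal W$. An arm with $n$ observations and empirical mean $\hat\mu$ **fails** this test if, for some $b\in\mathcal B$,

$$n\ge768\,wN(b,\varepsilon)\qquad\text{and}\qquad\hat\mu\le S-\frac b2+\frac1{2\sqrt{wN(b,\varepsilon)}}.\tag{5}$$

Informally, the arm has used $w$ times the allowance it would have if the excess gap were $\varepsilon$.

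We let an arm overspend only when its competitors all look correspondingly unlikely to be good. The test $(\varepsilon,w)$ **excuses** the test $(\theta,v)$ if

$$w\ge\kappa(\varepsilon,\theta)\qquad\text{and}\qquad5wD(\varepsilon,\theta)\ge\ln(wv^2).\tag{6}$$

Arm $j$ **vetoes** an arm $i\ne j$ if $i$ currently fails a test that is not excused by any test that $j$ currently fails.

Write $L_1(x)=1+\max(\ln x,0)$ and $L_{k+1}=L_1\circ L_k$, so that $L_k$ is a $k$-fold logarithm. Put $f(t)=L_1(t)+4\ln L_1(t)$.

---

**Algorithm 1** `veto-UCB`

**Input:** $K$, $S$ and the profile $N$.

Play each arm once. Then, for $t=K+1,K+2,\dots$:

1. From the current counts $n_i$, compute $u_i(t)=\hat\mu_{i,n_i}+\sqrt{2f(t)/n_i}$. Call $i$ a *candidate* if $u_i(t)\ge S$.
2. If there are candidates, play the first one that no other candidate vetoes.
3. Otherwise, play an arm maximizing $u_i(t)$.

---

**Theorem 4.1.** *If $N$ is $K$-admissible, then step 2 is always possible, and `veto-UCB` attains $840N$. In particular, on every realizable problem and for all $T$,*
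$$\mathcal R_T^S\le840\sum_{i:\widetilde\Delta_i>0}\widetilde\Delta_i\,N(\widetilde\Delta_i,\Delta_*).$$

*Proof sketch.* The optimal arm ever excuses overspending by a factor $v$ with probability $O(v^{-2})$. Its veto therefore keeps each insufficient arm within a constant multiple of its allowance, in expectation. The danger is that every candidate is vetoed. That would create a cycle of at most $K$ vetoes. Condition (3) forces the multipliers $w$ to increase strictly all the way around such a cycle, which is impossible. Appendices B and C give the full proof.

The next result, proved in Appendix D, covers the remaining regimes.

**Theorem 4.2.** *On any problem, `veto-UCB` plays each arm with $\delta_i:=\min(S,\mu_*)-\mu_i>0$ so that*
$$\mathbb E[n_i(T)]\le4+\frac2{\delta_i^2}\Big(f(T)+\sqrt{\pi f(T)}+1\Big).$$
*On non-realizable problems, therefore, $\limsup_T R_T/\ln T\le\sum_{i:\Delta_i>0}2/\Delta_i$. Moreover, $R_T=O\big(\sum_{i:\Delta_i>0}(\Delta_i+L_1(T)/\Delta_i)\big)$ both on non-realizable problems and in the transitional case $T=O(\Delta_*^{-2})$.*

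### 4.1. Explicit Guarantees

The results in this section are proved in Appendix E. Sums run over the insufficient arms.

**Corollary 4.3.** *There is a universal constant $C$ with the following property. For each bound below, there is a profile with which `veto-UCB` satisfies it for all $K$, all realizable problems and all $T$:*

$$\mathcal R_T^S\le C\sum_i\Big(\widetilde\Delta_i+\frac{\widetilde\Delta_i}{\Delta_i^2}\Big(1+\ln\frac{\Delta_i}{\Delta_*}\Big)\Big),\tag{7}$$

$$\mathcal R_T^S\le C\sum_i\Big(\widetilde\Delta_i+\frac{\min\{L_2(\widetilde\Delta_i/\Delta_*),\ L_2(1/\widetilde\Delta_i)+L_3(\widetilde\Delta_i/\Delta_*)\}}{\widetilde\Delta_i}\Big),\tag{8}$$

$$\mathcal R_T^S\le C\sum_i\Big(\widetilde\Delta_i+\frac{L_2(1/\widetilde\Delta_i)}{\widetilde\Delta_i}\Big).\tag{9}$$

Bound (7) improves (1), and removes the whole factor $\ln(K/\Delta_*)$ for every arm with $\widetilde\Delta_i=O(\Delta_*)$. It also implies $O(\sum_i\widetilde\Delta_i+K/\Delta_*)$, without the logarithms of Feng et al. (2025). Bound (8) improves that of Michel et al. (2023), and bound (9) improves that of Hüyük & Tekin (2021).

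The dependence on $\Delta_*$ in (7) and (8) is forced by what these bounds promise for arms near the threshold.

**Corollary 4.4.** *Suppose an algorithm attains $N$. Take a realizable Gaussian problem with exactly one sufficient arm, and an arm $i$ with $2\Delta_*\le\widetilde\Delta_i\le1$. Then*
$$\widetilde\Delta_i\,\mathbb E[n_i(\infty)]\ge\frac{L_k(\widetilde\Delta_i/\Delta_*)-11-\ln C}{24\widetilde\Delta_i}$$
*holds in each of the following cases:*

1. *with $k=1$, if $aN(a,\varepsilon)\le C/\varepsilon$ for all $a\le\varepsilon\le1$, as in (7);*
2. *with $k=3$, if $aN(a,\varepsilon)\le C/a$ for all $a\le\varepsilon\le1$, as in (8).*

For bounds governed by the ratio of the two gaps, admissibility reduces to one inequality.

**Corollary 4.5.** *Let $\lambda:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\lambda(x)/x^2$ nonincreasing and $\lambda(1)=1$. For $N(a,\varepsilon)=1+\lambda(a/\varepsilon)/a^2$, the following are equivalent.*

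*(a) Some constant multiple of $N$ is attainable with two arms.*

*(b) One constant multiple of $N$ is attainable with every number of arms.*

*(c) For some $c>0$ and all $x\ge1$, we have $\displaystyle\lambda(x)\ge c\ln\frac{1+\ln x}{\lambda(1/x)}$.*

For general profiles, every level of the tower in (3) is needed.

**Proposition 4.6.** *For all $K\ge2$ and $C\ge1$, there is a profile $N$ that is attainable with $K$ arms while $CN$ is not attainable with $K+1$ arms.*

## 5. Conclusion

Condition (3) describes, up to universal constants, all monotone arm-by-arm guarantees that depend on the insufficiency and excess gaps. It gives the optimal form of the bound of Rouyer et al. (2026), and it shows what must be given up to weaken the dependence on the excess gap further.

For $K\ge3$, our converse concerns arm-by-arm guarantees. It does not cover regret bounds that trade plays of one arm against plays of another. The algorithm refers to a countable family of tests, and we make no claim about its computational cost.

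## References

- Bubeck, S., Perchet, V., and Rigollet, P. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.
- Chen, L., Li, J., and Qiao, M. Towards instance optimal bounds for best arm identification. *COLT*, 2017.
- Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.
- Feng, Q., Ma, T., and Zhu, R. Satisficing regret minimization in bandits. *ICLR*, 2025. Extended version: arXiv:2406.06802.
- Feng, Q., Ma, T., and Zhu, R. Satisficing regret minimization in bandits with knapsacks. arXiv:2610.39321, 2026.
- Garivier, A. and Cappé, O. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.
- Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- Hüyük, A. and Tekin, C. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 2021.
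- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- Lattimore, T. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Michel, T., Hajiabolhassan, H., and Ortner, R. Regret bounds for satisficing in multi-armed bandit problems. *TMLR*, 2023.
- Reverdy, P., Srivastava, V., and Leonard, N. E. Satisficing in multi-armed bandit problems. *IEEE Transactions on Automatic Control*, 2017.
- Rouyer, C., Ortner, R., and Auer, P. Understanding the gaps in satisficing bandits. *ICML*, 2026.
- Zhang, Y., Zhu, R., and Xie, Q. On the peril of (even a little) nonstationarity in satisficing regret minimization. arXiv:2603.18514, 2026.

## A. Proofs of the Lemmas in Section 3

*Proof of Lemma 3.3.* In both cases, $F$ is determined by the first $\lfloor m\rfloor$ rewards of arm $i$, the other reward sequences, and the algorithm's randomness. The likelihood ratio $Z=d\mathbb P_\nu/d\mathbb P_{\nu'}$ of these variables satisfies $\mathbb E_{\nu'}[Z^2]\le e^{m\delta^2}$. By Cauchy–Schwarz,
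$$\mathbb P_\nu[F]^2=\mathbb E_{\nu'}[Z\,\mathbb I_F]^2\le e^{m\delta^2}\,\mathbb P_{\nu'}[F].\qquad∎$$

*Proof of Lemma 3.4.* Call the problem $\nu$ and put $\tau=n_i(\infty)$. For $b\in\mathcal B$ with $b\ge\theta$, obtain $\nu_b$ by moving the mean of arm $i$ to $-b$. This is a shift of at most $2b$. The excess gap of $\nu_b$ is at least $\varepsilon$, so $\mathbb E_{\nu_b}[\tau]\le N(b,\varepsilon)$. Set
$$u_b=\frac1{4b^2},\qquad v_b=\frac{2eN(b,\varepsilon)}{p^2},\qquad x_b=\frac{v_b}{u_b}=\frac{8e\,b^2N(b,\varepsilon)}{p^2}.$$

Lemma 3.3 gives $\mathbb P_{\nu_b}[\tau>u_b]\ge p^2/e$. In particular $N(b,\varepsilon)\ge u_bp^2/e$, so $x_b\ge2$. By Markov's inequality, $\mathbb P_{\nu_b}[u_b<\tau\le v_b]\ge p^2/(2e)$. Applying Lemma 3.3 in the other direction,
$$\mathbb P_\nu[u_b<\tau\le v_b]\ge\frac{p^4}{4e^2}e^{-x_b}.$$

The numbers $u_b$ form a geometric sequence with ratio $1/4$. Hence, for $0<\tau<\infty$,
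$$\sum_b\frac{\mathbb I[u_b<\tau\le v_b]}{x_b}\le\sum_{b:u_b<\tau}\frac{u_b}\tau\le\frac43.$$
The left side vanishes for $\tau\in\{0,\infty\}$. Take expectations under $\nu$ and use $1/x\ge e^{-x}$ to get
$$\sum_be^{-2x_b}\le\frac{16e^2}{3p^4}\le\frac{e^4}{p^4}.$$
Since $x_b\ge2$ and $\ln(1/p)\le1/p-1$,
$$\sum_be^{-6x_b/p}\le e^{-2(6/p-2)}\,\frac{e^4}{p^4}\le e^{4-8/p}\le e^{-4}.$$
Therefore $\kappa(\varepsilon,\theta)\le48e/p^3\le131/p^3$. ∎

## B. Analysis of the `veto-UCB` Algorithm

The first lemma is deterministic. It is the only place where admissibility is used.

**Lemma B.1.** *If $N$ is $K$-admissible, every nonempty set of at most $K$ arms contains an arm that no other member vetoes.*

*Proof.* Otherwise there is a cycle $i_0,\dots,i_r$ with $r\le K-1$ in which $i_l$ vetoes $i_{l+1}$. Indices of arms and tests are read modulo $r+1$. Let $(\varepsilon_{l+1},w_{l+1})$ be a test failed by $i_{l+1}$ that witnesses this veto. Since $i_l$ fails $(\varepsilon_l,w_l)$, that test does not excuse $(\varepsilon_{l+1},w_{l+1})$.

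Rotate the cycle so that $\varepsilon_0$ is smallest, and put $\bar\varepsilon_l=\max_{0\le j\le l}\varepsilon_j$. Define $H_0=1$ and, for $0\le l\le r$,
$$H_{l+1}=\begin{cases}\exp\big(H_lD(\bar\varepsilon_l,\varepsilon_{l+1})\big)&\text{if }\varepsilon_{l+1}>\bar\varepsilon_l,\\ H_l&\text{otherwise.}\end{cases}$$
For $l\le r$, the successive record values among $\varepsilon_0,\dots,\varepsilon_l$ form a chain with at most $K-1$ steps. The tower (3) of this chain ends at $H_l$. By monotonicity and admissibility,
$$\kappa(\varepsilon_l,\varepsilon_{l+1})\le\kappa(\bar\varepsilon_l,\varepsilon_0)\le H_l.\tag{10}$$

We show that $w_l\ge H_l^2$ implies both $w_{l+1}>w_l$ and $w_{l+1}\ge H_{l+1}^2$. Put $y=w_lD(\varepsilon_l,\varepsilon_{l+1})$. As $w_l\ge H_l$, the first condition in (6) holds by (10). So the second condition fails:
$$5y<\ln w_l+2\ln w_{l+1}.$$
By (4) and (10), $y\ge w_l/H_l\ge\sqrt{w_l}\ge\ln w_l$. It follows that
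$$\ln w_{l+1}>2y\ge\max\big\{\ln w_l,\ 2H_lD(\bar\varepsilon_l,\varepsilon_{l+1})\big\},$$
which gives both conclusions.

Since $w_0\ge1=H_0^2$, we obtain $w_0<w_1<\dots<w_{r+1}=w_0$, a contradiction. ∎

**Lemma B.2.** *Let $(\theta,v)$ be a test, and let arm $j$ have mean at least $S+\theta/2$. The probability that $(n,\hat\mu_{j,n})$ fails, for some $n$, a test that excuses $(\theta,v)$ is at most $2e^{-4}/v^2$.*

*Proof.* Fix a test $(\varepsilon,w)$ that excuses $(\theta,v)$. Suppose (5) holds for some $n$ and $b$, and let $c=\max(b,\theta)\in\mathcal B$. By (4) and (6),
$$wN(b,\varepsilon)\ge wN(c,\varepsilon)\ge4/c^2.$$
Hence $n\ge768\,wN(c,\varepsilon)$ and
$$\mu_j-\hat\mu_{j,n}\ge\frac{\theta+b}2-\frac c4\ge\frac c4\ge\frac{c+\theta}8.$$
By (2) and (6), the probability of ever failing $(\varepsilon,w)$ is at most
$$\sum_{c\in\mathcal B,\,c\ge\theta}e^{-6w(c+\theta)^2N(c,\varepsilon)}\le e^{-5wD(\varepsilon,\theta)}\sum_{c\in\mathcal B,\,c\ge\theta}e^{-wc^2N(c,\varepsilon)}\le\frac{e^{-4}}{wv^2}.$$

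For fixed $w$, both conditions in (5) weaken as $\varepsilon$ grows. The failure events are thus nested, so their union over all excusing $\varepsilon$ obeys the same bound. Summing over $w\in\mathcal W$ completes the proof. ∎

**Lemma B.3.** *On every problem, $\sum_{t>K}\mathbb P[u_{i^*}(t)<\mu_*]\le3$.*

*Proof.* Fix $t\ge3$, and write $L=L_1(t)$, $f=f(t)$ and $\gamma=1+1/f$. Since $\ln\gamma\ge1/(f+1)$, the range $1\le n\le t$ is covered by at most $1+(f+1)\ln t\le3.5L^2$ blocks $[\gamma^k,\gamma^{k+1})$.

By the second inequality in (2), the probability that $\hat\mu_{i^*,n}+\sqrt{2f/n}<\mu_*$ for some $n$ in a given block is at most $e^{-f/\gamma}\le e^{1-f}=1/(tL^4)$. The sum is therefore at most
$$\int_2^\infty\frac{3.5\,dt}{t(1+\ln t)^2}<3.\qquad∎$$

## C. Upper Bound in the Realizable Case

*Proof of Theorem 4.1.* Step 2 is possible by Lemma B.1. Fix an insufficient arm $i$. Choose $\theta,b\in\mathcal B$ with $\theta/2<\Delta_*\le\theta$ and $b/2<\widetilde\Delta_i\le b$.

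Let $V$ be the least $v\in\mathcal W$ such that no pair $(n,\hat\mu_{i^*,n})$ fails a test that excuses $(\theta,v)$. It depends only on the reward sequence of $i^*$. By Lemma B.2, it is almost surely finite, and
$$\mathbb E[V]=1+\sum_{v\in\mathcal W}v\,\mathbb P[V>v]\le1+4e^{-4}.$$
Put $m=VN(b,\theta)$, so that $m\le VN(\widetilde\Delta_i,\Delta_*)$.

Suppose $i$ is played in a round $t>K$ with $u_{i^*}(t)\ge\mu_*$. Then $i^*$ is a candidate and does not veto $i$. By the definition of $V$, arm $i$ does not fail $(\theta,V)$. Since $\mu_i<-b/2$, its current count $n\ge1$ satisfies
$$n<768m\qquad\text{or}\qquad\hat\mu_{i,n}>\mu_i+\frac1{2\sqrt m}.$$

Each value of $n$ occurs at no more than one play of $i$, and $V$ is independent of the rewards of $i$. Given $V$, the expected number of these rounds is thus at most
$$768m+\sum_{n\ge1}e^{-n/(8m)}\le776m.$$
Adding the initial play and the rounds counted in Lemma B.3, and using $N\ge1$,
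$$\mathbb E[n_i(\infty)]\le4+776(1+4e^{-4})N(\widetilde\Delta_i,\Delta_*)\le840N(\widetilde\Delta_i,\Delta_*).\qquad∎$$

## D. Upper Bound in the Non-Realizable and Transitional Cases

*Proof of Theorem 4.2.* Suppose $i$ is played in a round $K<t\le T$ with $u_{i^*}(t)\ge\mu_*$. In step 2 we have $u_i(t)\ge S$, and in step 3 we have $u_i(t)\ge\mu_*$. In both cases the current count $n$ of arm $i$ satisfies $\hat\mu_{i,n}+\sqrt{2f/n}\ge\mu_i+\delta_i$, where $f=f(T)$.

By (2) and comparison with an integral, the expected number of such $n$ is at most
$$\int_0^\infty e^{-\frac12(\delta_i\sqrt x-\sqrt{2f})_+^2}\,dx=\frac{2f}{\delta_i^2}+\frac2{\delta_i^2}\int_0^\infty(s+\sqrt{2f})e^{-s^2/2}\,ds=\frac2{\delta_i^2}\big(f+\sqrt{\pi f}+1\big).$$
The initial play and Lemma B.3 add at most $4$.

On non-realizable problems $\delta_i=\Delta_i$, and $f(T)\sim\ln T$. Finally, suppose $\Delta_*>0$ and $T\le c/\Delta_*^2$. An arm with $\Delta_i\ge2\Delta_*$ has $\delta_i\ge\Delta_i/2$. Any other suboptimal arm has $n_i(T)\le T\le4c/\Delta_i^2$. ∎

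## E. Proofs of the Explicit Guarantees

We use four elementary facts.

- **(F1)** Each $L_k$ is nondecreasing and satisfies $L_k(xy)\le L_k(x)L_k(y)$. Also $L_{k+1}(y)\le L_k(y)\le y$ for $y\ge1$. In particular, $L_k(x)/x^2$ is nonincreasing.

- **(F2)** For $x\ge1$, the interval $[\varepsilon/x,\varepsilon)$ contains at most $2L_1(x)$ points of $\mathcal B$.

- **(F3)** As $C\to\infty$, both of the following sums tend to $0$, the first uniformly in $\varepsilon$:
$$\sum_{b\in\mathcal B,\,b\ge\varepsilon}e^{-CL_2(b/\varepsilon)},\qquad\sum_{b\in\mathcal B}e^{-C(b^2+L_2(1/b))}.$$
This follows by dominated convergence, since $e^{-CL_2(2^j)}=(e(1+j\ln2))^{-C}$ for $j\ge0$.

- **(F4)** Suppose $a^2N(a,\varepsilon)\ge\psi(a/\varepsilon)$ for all $a\ge\varepsilon$, with $\psi$ nondecreasing. Then $D(\varepsilon,x\varepsilon)\ge\psi(x)$ for $x\ge1$. Indeed, with $a'=\max(a,x\varepsilon)$ we have $(a+x\varepsilon)^2N(a,\varepsilon)\ge a'^2N(a',\varepsilon)\ge\psi(x)$.

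*Proof of Corollary 4.5.* For $x\ge1$ put $\phi(x)=L_1(x)/\lambda(1/x)$. The assumptions give $x^{-2}\le\lambda(1/x)\le1\le\lambda(x)$. They also give, for $x,y\ge1$,
$$\phi(x)\ge L_1(x),\qquad\phi(xy)\le y^3\phi(x).$$

*(c) implies (b).* Since $\lambda(x)\ge1$, there is $c'>0$ with $\lambda(x)\ge c'(1+\ln\phi(x))\ge c'L_2(x)$ for all $x\ge1$.

Consider the profile $CN$, and evaluate the sum defining $\kappa(\varepsilon,\varepsilon/x)$ at $h=\phi(x)$. A term with $b\ge\varepsilon$ is at most $e^{-Cc'L_2(b/\varepsilon)}$. A term with $b<\varepsilon$ is at most $e^{-CL_1(x)}$. By (F2)–(F4), for $C$ large enough in terms of $c'$ alone, the profile $CN$ has
$$\kappa(\varepsilon,\varepsilon/x)\le\phi(x),\qquad D(\varepsilon,x\varepsilon)\ge3(1+\ln\phi(x)).$$

It remains to show that $h_l\ge\phi(\varepsilon_l/\varepsilon_0)$ along any chain. This holds for $l=0$. For the induction step put $y=\varepsilon_{l-1}/\varepsilon_0$ and $x=\varepsilon_l/\varepsilon_{l-1}$. Then $h_{l-1}\ge\phi(y)\ge1+\ln y$, so
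$$\ln h_l\ge3(1+\ln y)(1+\ln\phi(x))\ge3\ln y+\ln\phi(x)\ge\ln\phi(xy).$$
Thus $CN$ is $K$-admissible for all $K$, and Theorem 4.1 gives (b). Trivially, (b) implies (a).

*(a) implies (c).* By Theorem 3.1, some multiple $CN$ is $2$-admissible. Fix $x\ge1$.

First apply (3) with $r=0$ and $\varepsilon_0=1/x$. At least $L_1(x)/2$ points $b\in\mathcal B$ lie in $[1/x,1]$, and each has $b^2N(b,1/x)\le2\lambda(x)$. Hence $\ln L_1(x)\le2C\lambda(x)$.

Next apply (3) with $r=1$, $\varepsilon_0\in\mathcal B$ and $\varepsilon_1=x\varepsilon_0\le1$. We have
$$\varepsilon_0^2N(\varepsilon_0,\varepsilon_1)\le2\lambda(1/x),\qquad\varepsilon_1^2N(\varepsilon_1,\varepsilon_0)\le2\lambda(x).$$
For the profile $CN$, the first bound and (4) give $\kappa(\varepsilon_1,\varepsilon_0)\ge2/(C\lambda(1/x))$. The second gives $D(\varepsilon_0,\varepsilon_1)\le8C\lambda(x)$. Therefore
$$\ln\frac1{\lambda(1/x)}\le8C\lambda(x)+\ln\frac C2\le9C\lambda(x).$$
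Adding the two estimates gives (c) with $c=1/(11C)$. ∎

*Proof of Corollary 4.3.* In each case we show that a universal multiple of a suitable profile is $K$-admissible for all $K$, and then apply Theorem 4.1.

For (7), take $\lambda(x)=x^2$ for $x\le1$ and $\lambda(x)=L_1(x)$ for $x\ge1$. Condition (c) holds with $c=1/3$, so the preceding proof applies. The profile is $1+L_1(a/\varepsilon)/\max(a,\varepsilon)^2$, and (7) follows from $\max(\widetilde\Delta_i,\Delta_*)\ge\Delta_i/2$.

For (9), take $N(a,\varepsilon)=1+L_2(1/a)/a^2$. By (F3), a large multiple has $\kappa\le1$ everywhere, while always $h_r\ge1$.

For (8), take $N(a,\varepsilon)=1+M(a,\varepsilon)/a^2$, where
$$M(a,\varepsilon)=\min\{L_2(a/\varepsilon),\ L_2(1/a)+L_3(a/\varepsilon)\}\ge L_3(a/\varepsilon).$$
This is a profile by (F1). For $CN$, evaluate the sum defining $\kappa(\varepsilon,\varepsilon/x)$ at $h=L_2(x)$. The terms with $b\ge\varepsilon$ total at most the two sums in (F3) added together. A term with $b<\varepsilon$ has $M=1$, so it is at most $(eL_1(x))^{-C}$. By (F2)–(F4), for a large universal $C$,
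$$\kappa(\varepsilon,\varepsilon/x)\le L_2(x),\qquad D(\varepsilon,x\varepsilon)\ge L_3(x)=1+\ln L_2(x).$$
With $x,y$ as in the preceding proof, induction gives $h_l\ge L_2(\varepsilon_l/\varepsilon_0)$, because
$$\ln h_l\ge L_2(y)(1+\ln L_2(x))\ge\ln L_2(y)+\ln L_2(x)\ge\ln L_2(xy).\qquad∎$$

*Proof of Corollary 4.4.* Put $x=\widetilde\Delta_i/\Delta_*\ge2$.

In case 1, apply (4) to the point $b\in\mathcal B\cap[\Delta_*,2\Delta_*)$. This gives $\kappa(\widetilde\Delta_i,\Delta_*)\ge4\widetilde\Delta_i/(Cb)\ge2x/C$.

In case 2, at least $\lfloor\log_2x\rfloor$ points $b\in\mathcal B$ lie in $[\Delta_*,\widetilde\Delta_i]$, and each has $b^2N(b,\widetilde\Delta_i)\le C$. Hence
$$\kappa(\widetilde\Delta_i,\Delta_*)\ge\frac{4+\ln\lfloor\log_2x\rfloor}C\ge\frac{L_2(x)}C.$$

In both cases $\ln\kappa(\widetilde\Delta_i,\Delta_*)\ge L_k(x)-1-\ln C$. Now apply Theorem 3.2 and use $\ln8384<10$. ∎

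*Proof of Proposition 4.6.* By Theorems 3.1 and 4.1, it suffices to find, for any $C\ge1$, a $K$-admissible profile $N$ such that $CN$ is not $(K+1)$-admissible.

Let $\rho\ge2$ be a power of two and let $c=5+\ln(K+1)$. For $0\le l\le K$ set
$$s_l=\rho^{l-K},\qquad G_l(a)=\frac{c\,s_l}{\min(a,s_l)^3}.$$
The *class* of $\varepsilon$ is the number of $l\in\{1,\dots,K\}$ with $s_l\le\varepsilon$. Define the profile
$$N(a,\varepsilon)=\begin{cases}\min\{G_1(a),\dots,G_{k+1}(a)\}&\text{if $\varepsilon$ has class }k<K,\\ \min\{\rho^{-2}G_0(a),G_1(a),\dots,G_K(a)\}&\text{if $\varepsilon$ has class }K.\end{cases}$$

For $b=2^js_l$ we have $b^2G_l(b)\ge c(1+|j|)$. Hence
$$\sum_{b\in\mathcal B}e^{-b^2G_l(b)}\le2e^{-c}\le\frac{e^{-4}}{K+1},$$
and so $\kappa\le\rho^2$ everywhere. Moreover, $\rho^{-2}G_0=G_1$ on $[s_1,\infty)$. Thus $\kappa(\varepsilon,\theta)\le1$ unless $\varepsilon$ has class $K$ and $\theta$ has class $0$. By (4), every step of a chain then has $D\ge1$, so the sequence $h_l$ is increasing.

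Only chains from class $0$ to class $K$ remain to be checked. If such a chain has at most $K-1$ steps, one step goes from some class $k$ to a class at least $k+2$. That step has $D\ge s_{k+2}^2\cdot c/s_{k+1}^2\ge\rho^2$. Hence $h_r\ge e^{\rho^2}\ge\rho^2$, and $N$ is $K$-admissible.

Now consider $CN$ and the $K$-step chain $s_0<\dots<s_K$. Choosing $a=s_l$ shows that $D(s_{l-1},s_l)\le4cC$. So $h_K$ is bounded independently of $\rho$. On the other hand, (4) with $b=s_0$ gives $\kappa(s_K,s_0)\ge4\rho^2/(cC)$. For large $\rho$, this violates (3). ∎
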